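# Comparing Partitions: Sharp Self-Distance Bounds and the Flatness of Submodular Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—No metric on the partitions of a large finite set is both submodular in each argument and strictly monotone along chains. Correa-Morris, who proved this, proposed a family of submodular measures that are "almost" metrics: the distance from a partition to itself need not vanish. We determine how small this self-distance can be. For every member of the family on $n$ points, the average self-distance is at least a fraction $1-(\log\log n+O(1))/\log n$ of the largest distance, and an explicit member matches this bound up to the $O(1)$ term. The phenomenon extends to all submodular functions on the lattice of partitions, with no monotonicity or symmetry assumed. A uniformly random partition falls short of the maximum, in expectation, by only a fraction $O(\log\log n/\log n)$ of the range, and this order is optimal. More generally, for a random partition with any prescribed cluster sizes, we determine the worst-case shortfall up to an absolute constant factor, in terms of the entropy and the number of clusters alone. Finally, for $n\ge5$, every nonnegative symmetric measure that is submodular in each argument, is monotone along chains and satisfies the triangle inequality differs from a multiple of one three-valued metric by at most 18 times its largest self-distance.**

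***Index Terms*—Lattice of Partitions; Submodularity; Self-Distance; Random Partitions; Clustering**

## I. Introduction

Consensus methods combine several clusterings of a data set by looking for a partition whose average distance to them is small [2]. The distance used for this purpose should agree with the refinement order, and this requirement has been studied from several axiomatic viewpoints [3], [4]. It would also be convenient for the distance to be submodular in each argument, since the consensus function would then be submodular too.

Correa-Morris [1] showed that these demands conflict: a metric that is submodular in each argument cannot increase strictly along chains. As a way out, [1] introduced the measures
$$D_{\omega\omega'}(P,Q)=\omega(P\wedge Q)-\omega'(P\vee Q),$$
where $\omega\ge\omega'$ are decreasing, $\omega$ is submodular and $\omega'$ is supermodular. These measures keep submodularity, monotonicity, symmetry and the triangle inequality. What they give up is $D(P,P)=0$. The size of this defect is not estimated in [1]. Can $\omega$ and $\omega'$ be chosen so that the self-distances are small compared with the other distances?

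Two lines of earlier work bear on this question. The first concerns the case $\omega=\omega'$. Measures built from a single function on the meet and the join were considered by Rossi [5], who also recalls the classical fact that modular functions on partitions of at least four points are constant. This rules out a zero defect in a nontrivial measure, but gives no bound that is uniform in the number of points.

The second concerns the value of a submodular function at a random point. Feige, Mirrokni and Vondrák [6] proved that a uniformly random subset attains, in expectation, a quarter of the maximum of any nonnegative submodular set function. The quarter is tight, and beating one half by a constant takes exponentially many evaluations. Later work treats integer and distributive lattices [7], and families of subsets that serve all submodular set functions at once [8], [9]. We know of no corresponding result for the lattice of partitions.

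In this paper, we prove that on the lattice of partitions the quarter is replaced by $1-\Theta(\log\log n/\log n)$. Theorem 1 gives the worst-case loss, up to a constant factor, for every prescribed list of cluster sizes. Theorem 2 answers the question above: in every measure $D_{\omega\omega'}$, a typical partition is asymptotically as far from itself as any two partitions are from each other. Here we also obtain the leading constant of the error term. Theorem 3 shows that, outside this family, the same axioms allow small self-distances only for measures close to a multiple of a trivial metric.

The main difficulty is that an arbitrary submodular function may depend on the labels of the points. We overcome it in Section IV by an interpolation argument. That argument uses the multilinear extension and its concavity in nonnegative directions, an idea taken from Calinescu, Chekuri, Pál and Vondrák [10].

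## II. The Lattice of Partitions and Its Submodular Functions

Let $X$ have $n\ge3$ points. As in [1], $\mathbb P_X$ is the lattice of partitions of $X$ under refinement $\preceq$. Its least element $m_X$ consists of singletons, and its greatest element is $g_X=\{X\}$. The number of clusters of $P$ is $|P|$, and the *type* of $P$ is the multiset of its cluster sizes. The partition whose only non-singleton cluster is $\{x,y\}$ is written $[xy]$.

Logarithms are natural, and
$$\ell_n=\frac{\log\log n}{\log n}.$$
All implied constants are absolute, and "large $n$" means that $n$ exceeds an absolute constant.

A function $f:\mathbb P_X\to\mathbb R$ is *submodular* if
$$f(P)+f(Q)\ge f(P\wedge Q)+f(P\vee Q)$$
for all $P,Q$. It is *supermodular* if $-f$ is submodular. We call $f$ *normalized* if it is submodular and takes values in $[0,1]$. We put
$$\bar f(Q)=\mathbb E f(\pi Q),$$
where $\pi$ is a uniformly random permutation of $X$. Thus $\bar f(Q)$ is the mean of $f$ over the partitions with the type of $Q$. If $f$ is normalized, so is $\bar f$.

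Let $H(Q)=\sum_{B\in Q}\frac{|B|}{n}\log\frac n{|B|}$ be the entropy of $Q$. Define
$$\mu(Q)=1-\frac{H(Q)}{\log n}=\sum_{B\in Q}\frac{|B|\log|B|}{n\log n},\qquad \nu(Q)=\frac{|Q|-1}{n-1},$$
$$\delta(Q)=\mu(Q)+\nu(Q).$$
From $m_X$ to $g_X$, the function $\mu$ increases strictly from 0 to 1, and $\nu$ decreases strictly from 1 to 0. If all clusters of $Q$ have size $b$, then $\delta(Q)$ is of order $1/b+\log b/\log n$.

**Proposition 1:** The functions $\mu$ and $\nu$ are supermodular, and $\ell_n\le\delta(Q)\le1$ for every $Q$.

*Proof.* The first assertion is standard. The quantity $H(P)+H(Q)-H(P\wedge Q)$ is the mutual information between the $P$-cluster and the $Q$-cluster of a random point. Each of these determines its $(P\vee Q)$-cluster, so the mutual information is at least $H(P\vee Q)$. The bipartite graph joining intersecting clusters of $P$ and $Q$ has $|P|+|Q|$ vertices, $|P\wedge Q|$ edges and $|P\vee Q|$ components. Hence $|P|+|Q|\le|P\wedge Q|+|P\vee Q|$.

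By convexity, $x\log x\le\frac{x-1}{n-1}\,n\log n$ on $[1,n]$. Summing over the clusters gives $\mu\le1-\nu$. Finally, put $y=|Q|/n$. Since $H(Q)\le\log|Q|$,
$$\delta(Q)\ge y-\frac{\log y}{\log n}-\frac1n\ge\ell_n+\frac1{\log n}-\frac1n\ge\ell_n,$$
because the expression in $y$ is smallest at $y=1/\log n$. □

We shall often use the following observation. Let $\mathcal C$ be a set of clusters of $P$. The partitions obtained from $P$ by merging members of $\mathcal C$ among themselves form an interval isomorphic to $\mathbb P_{\mathcal C}$. A normalized function stays normalized on this interval. If the members of $\mathcal C$ have equal sizes, then the restriction of $\bar f$ is also invariant under permutations of $\mathcal C$.

## III. Splitting and Merging Clusters

Throughout this section, $f$ is normalized. We show that a moderate amount of random splitting or merging cannot lower $f$ by much. Both estimates rest on one inequality.

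**Lemma 1:** Suppose that $(Q_1\vee\dots\vee Q_{i-1})\wedge Q_i=P$ for all $2\le i\le t$, or that $(Q_1\wedge\dots\wedge Q_{i-1})\vee Q_i=P$ for all $2\le i\le t$. Then
$$\frac1t\sum_{i=1}^tf(Q_i)\ge f(P)-\frac1t.$$

*Proof.* In the first case, put $J_i=Q_1\vee\dots\vee Q_i$. Adding the inequalities $f(J_{i-1})+f(Q_i)\ge f(J_i)+f(P)$ gives
$$\sum_i f(Q_i)\ge(t-1)f(P)+f(J_t)\ge tf(P)-1.$$
The second case is dual. □

**Lemma 2:** Let $Q\preceq P$ and $\eta>0$. Suppose that each cluster $B$ of $P$ either is a cluster of $Q$ or contains at most $\eta|B|$ clusters of $Q$. If $\pi$ is uniform among the permutations that map each cluster of $P$ to itself, then
$$\mathbb Ef(\pi Q)\ge f(P)-5\eta.$$
In particular, $\bar f(Q)\ge\bar f(P)-5\eta$.

*Proof.* We may assume $\eta\le1/5$. Put $t=\lfloor(1/\eta-1)/2\rfloor$, so that $t\ge1/(5\eta)$.

Let $B\in P$ contain $r\ge2$ clusters $A_1,\dots,A_r$ of $Q$. Then $|B|\ge(2t+1)r$. Choose integers $1\le d_i\le|A_i|$ with sum $2r-2$, and a tree on $A_1,\dots,A_r$ with these degrees. Represent each edge of the tree by a pair of points, one from each of its ends. Since $d_i\le|A_i|$, these pairs can be taken disjoint. Call this set of $r-1$ pairs $F_1$.

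The unused points of $B$ contain at least
$$\sum_i\left\lfloor\frac{|A_i|-d_i}{2}\right\rfloor\ge\frac{|B|-3r+2}{2}\ge(t-1)r$$
disjoint pairs, each lying inside a cluster of $Q$. From these, form disjoint sets $F_2,\dots,F_t$ of $r-1$ pairs each.

Do this in every such $B$. Let $\pi_1$ be the identity. For $i\ge2$, let $\pi_i$ exchange the pairs of $F_1$ with those of $F_i$ in every such $B$, and fix all other points. Put $Q_i=\pi_iQ$.

Each pair of $F_i$ lies inside a cluster of $Q_j$ whenever $j\ne i$. On the other hand, $F_i$ connects all clusters of $Q_i$ inside $B$. Hence $(Q_1\wedge\dots\wedge Q_{i-1})\vee Q_i=P$ for $i\ge2$. Apply Lemma 1 to $\pi Q_1,\dots,\pi Q_t$, each of which is distributed as $\pi Q$. The last assertion is the first one applied to $\bar f$. □

**Lemma 3:** Let $Q\in\mathbb P_X$, and suppose that its non-singleton clusters cover $\alpha n$ points.

(i) $\bar f(Q)\ge f(m_X)-2\alpha$.

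(ii) Suppose that all clusters of $Q$ have at most $K$ points, where $K\ge\log n$ is an integer. With $\lambda=\log K/\log n$,
$$\bar f(Q)\ge f(m_X)-\lambda-25\lambda^2.$$

(iii) If $\alpha\le1/2$, then $\bar f(Q)\ge f(m_X)-40\big(\mu(Q)+n^{-1/4}\big)$.

*Proof.* For (i), assume $\alpha>0$. There are $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ partitions with the type of $Q$ whose non-singleton clusters cover pairwise disjoint sets. Apply Lemma 1 to these and to $\bar f$.

Parts (ii) and (iii) use a common construction. Fix positive integers $K$ and $t$, and integers $1\le d_j\le t$ for $2\le j\le K$. Let $n_j$ be the number of points in clusters of size $j$, and put $c_j=\lfloor n_j/j^{d_j}\rfloor$. For each such $j$, mark $c_jj^{d_j-1}$ clusters of size $j$. Let $Z$ be the union of the unmarked non-singleton clusters. Let $Q^\circ$ agree with $Q$ on $Z$ and consist of singletons elsewhere. We claim that
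$$|Z|+\sum_{j=2}^K\left\lceil\frac{tc_j}{d_j}\right\rceil j^{d_j}\le n \tag{1}$$
implies
$$\bar f(Q)\ge f(m_X)-\frac1t-\frac{2|Z|}{n}. \tag{2}$$

For each $j$, write the list $1,\dots,t$ a total of $c_j$ times in succession. Cut the result into runs of $d_j$ entries, the last run possibly shorter. The entries of a run are distinct, because $d_j\le t$. By (1), we can give each run its own subset of $X\setminus Z$, identified with the grid $\{1,\dots,j\}^{d_j}$, so that all these grids are disjoint. Assign distinct axes of the grid to the entries of the run.

Define $Q_i$ to agree with $Q$ on $Z$. On each grid whose run contains $i$, its clusters are the lines parallel to the axis assigned to $i$. All other points are singletons. Then $Q_i$ has the type of $Q$.

On a grid, the join of the line partitions for some axes has only singleton intersections with the lines of any other axis. Therefore $(Q_1\vee\dots\vee Q_{i-1})\wedge Q_i=Q^\circ$. Lemma 1 gives $\bar f(Q)\ge\bar f(Q^\circ)-1/t$, and (2) follows from (i).

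For (ii), we may assume $\lambda\le1/5$. Take $t=\lfloor1/\lambda\rfloor-3$ and $d_j=t$ for all $j$. The left side of (1) is then $\alpha n$, so (1) holds. Moreover, $|Z|\le K^{t+1}\le n/K^2$. The claim follows from (2), since
$$\frac1t\le\frac{\lambda}{1-4\lambda}\le\lambda+20\lambda^2,\qquad \frac2{K^2}\le\frac2{\log^2n}\le5\lambda^2.$$

For (iii), put $\varepsilon=\mu(Q)+n^{-1/4}$ and assume $\varepsilon\le1/40$. Take
$$K=\lfloor n^{1/4}\rfloor,\qquad t=\left\lfloor\frac1{16\varepsilon}\right\rfloor,\qquad d_j=\min\left\{t,\left\lfloor\frac{\log n}{2\log j}\right\rfloor\right\}.$$
Then $j^{d_j}\le\sqrt n$ and $t/d_j\le1+4t\log j/\log n$. Clusters with more than $K$ points cover at most $4\mu(Q)n$ points. Hence $|Z|\le4\mu(Q)n+n^{3/4}\le4\varepsilon n$. The sum in (1) is at most
$$\sum_{j=2}^Kn_j\left(1+\frac{4t\log j}{\log n}\right)+n^{3/4}\le\frac n2+4t\mu(Q)n+\varepsilon n\le\frac{3n}4+\varepsilon n.$$
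So (1) holds, and the loss in (2) is at most $32\varepsilon+8\varepsilon$. □

Together, the two lemmas let us move from a maximizer to a partition with no small clusters.

**Proposition 2:** Let $n$ be large and $k=\lceil\log n\rceil$. There is a partition $P$, all of whose clusters have at least $k^7$ points, such that $f(P)\ge\max f-O(\ell_n)$.

*Proof.* Start from a maximizer, and split each cluster $B$ with $|B|\ge k$ into $\lfloor|B|/k\rfloor$ pieces. By Lemma 2, some such splitting $P_1$ satisfies $f(P_1)\ge\max f-5/k$. It has at least $n/(2k)$ clusters.

Now apply Lemma 3(ii) to the lattice of partitions of the set of clusters of $P_1$. Use $K=2k^7$ and a type whose sizes lie between $k^7$ and $2k^7$. Some grouping of this type loses only $O(\ell_n)$. □

## IV. Removing the Labels

The partition in Proposition 2 still depends on $f$. Our next goal is to replace it by a random partition that does not.

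The starting point is a form of diminishing returns. Suppose that $R\preceq R'$, that $y$ is a singleton in both, and that $a\ne y$. Then $(R\vee[ya])\wedge R'=R$, so
$$f(R\vee[ya])-f(R)\ge f(R'\vee[ya])-f(R'). \tag{3}$$
Consequently, attaching $y$ to a new cluster gains at least as much as attaching it to its old cluster after the two have been merged. We let each old cluster absorb a random number of new ones, so that the errors in this comparison telescope.

Let $k\ge2$ be an integer. Let $S$ and $T$ be disjoint nonempty subsets of $X$ with $|T|=k^4|S|$, and put $Y=X\setminus(S\cup T)$. For a map $h:Y\to S$, let $R_h$ be the partition whose clusters are the sets $\{s\}\cup h^{-1}(s)$, for $s\in S$, and the singletons of $T$.

**Lemma 4:** To each such pair $(S,T)$ one can associate a random partition $W_{S,T}$ with the following properties.

(i) For every permutation $\pi$ of $X$, the partitions $\pi W_{S,T}$ and $W_{\pi S,\pi T}$ have the same distribution.

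(ii) For every normalized $f$ and every $h:Y\to S$,
$$\mathbb Ef(W_{S,T})\ge f(R_h)-10/k.$$

*Proof.* Put $t=k^2$, and let $\tau:S\times\{1,\dots,t^2\}\to T$ be a uniformly random bijection. For $0\le j\le t+1$, let $\sigma_j$ be the partition of $S\cup T$ with clusters
$$\{s,\tau(s,1),\dots,\tau(s,j)\},\qquad s\in S,$$
and singletons elsewhere. Call the points of $T$ that remain singletons *free* in $\sigma_j$.

Given a partition $\sigma$ of $S\cup T$ and a map $\varphi:Y\to S\cup T\cup\{*\}$, define $R(\sigma,\varphi)\in\mathbb P_X$ as follows. Each $y\in Y$ joins the $\sigma$-cluster of $\varphi(y)$, or stays a singleton if $\varphi(y)=*$.

To define $W_{S,T}$, make the following choices independently of each other and of $\tau$. Choose $j$ uniformly in $\{1,\dots,t\}$. For each $y$, let $\varphi(y)$ be $*$ with probability $1/k$, and a uniform point of $T$ otherwise. Put $W_{S,T}=R(\sigma_j,\varphi)$. Property (i) is clear. We prove (ii) in four steps.

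*Step 1: concavity.* Let $\Omega$ be the set of nonnegative matrices $z=(z_{y,a})$, indexed by $Y\times(S\cup T)$, with row sums at most 1. For $z\in\Omega$, choose the values $\varphi(y)$ independently, with $\varphi(y)=a$ having probability $z_{y,a}$ and $*$ taking the remaining probability. Define the polynomial
$$\Phi_\sigma(z)=\mathbb E_\varphi f(R(\sigma,\varphi)).$$
Its partial derivatives are
$$\partial_{y,a}\Phi_\sigma(z)=\mathbb E_\varphi\big[f(R^y\vee[ya])-f(R^y)\big], \tag{4}$$
where $R^y$ is $R(\sigma,\varphi)$ with $\varphi(y)$ reset to $*$.

By (3), the difference in brackets does not increase when $\sigma$ is coarsened. Nor does it increase when another value $\varphi(y')$ is changed from $*$ to a point. Thus the second partial derivatives in distinct rows are nonpositive on $\Omega$. Those within one row vanish. It follows that $\Phi_\sigma$ is concave in every nonnegative direction $v$. Since $0\le\Phi_\sigma\le1$ on $\Omega$, for $z\in\Omega$ and $\beta>0$ we have
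$$\partial_v\Phi_\sigma(z)\ge-\frac1\beta\ \text{ if } z+\beta v\in\Omega,\qquad \partial_v\Phi_\sigma(z)\le\frac1\beta\ \text{ if } z-\beta v\in\Omega. \tag{5}$$

*Step 2: comparison of two directions.* Let $u$ be the matrix with $u_{y,h(y)}=1$ and zeros elsewhere. Let every row of $v$ be the uniform distribution on $T$. For $0\le j\le t$, let every row of $v_j'$ be uniform on the free points of $\sigma_j$. For $1\le j\le t$, let every row of $v_j''$ be uniform on the other points of $T$. Then $v=v_0'$ and
$$v=(1-\theta_j)v_j'+\theta_jv_j'',\qquad\theta_j=j/t^2\le1/t\qquad(1\le j\le t). \tag{6}$$

Fix $z=pu+qv$, where $p,q>0$ and $p+q=1-1/k$. Note that $z$ does not depend on $\tau$. Put
$$a_j=\mathbb E_\tau\,\partial_u\Phi_{\sigma_j}(z),\qquad b_j=\mathbb E_\tau\,\partial_{v_j'}\Phi_{\sigma_j}(z),\qquad c_j=\mathbb E_\tau\,\partial_v\Phi_{\sigma_j}(z).$$

Fix $y\in Y$. Conditionally on $\sigma_j$, the point $x=\tau(h(y),j+1)$ is uniform among the free points of $\sigma_j$. In $\sigma_{j+1}$, it shares a cluster with $h(y)$. Therefore (3) and (4) give
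$$\partial_{y,x}\Phi_{\sigma_j}(z)\ge\partial_{y,x}\Phi_{\sigma_{j+1}}(z)=\partial_{y,h(y)}\Phi_{\sigma_{j+1}}(z).$$
Taking expectations and summing over $y$, we obtain
$$b_j\ge a_{j+1}\qquad(0\le j\le t). \tag{7}$$

*Step 3: telescoping.* All row sums of $z$ equal $1-1/k$. By (5), the derivatives in the directions $u$ and $v_j''$ are at least $-k$. Also, $z-pu$ and $z-(q/2)v_j'$ belong to $\Omega$, so $a_j\le1/p$ and $b_j\le2/q$. Together with (7), this yields
$$-k\le a_j\le\min\left\{\frac1p,\frac2q\right\}\le\frac3{p+q}\le6\qquad(1\le j\le t+1).$$
Hence, by (6) and (7), for $1\le j\le t$,
$$c_j\ge(1-\theta_j)a_{j+1}-\theta_jk\ge a_{j+1}-\frac{k+6}t.$$
Averaging over $j$ gives
$$\frac1t\sum_{j=1}^t(c_j-a_j)\ge\frac{a_{t+1}-a_1}{t}-\frac{k+6}t\ge-\frac{2(k+6)}{k^2}\ge-\frac8k. \tag{8}$$
The left side of (8) is the derivative of
$$F(q)=\frac1t\sum_{j=1}^t\mathbb E_\tau\Phi_{\sigma_j}\big((1-1/k-q)u+qv\big).$$
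Integrating over $0<q<1-1/k$, we get
$$\mathbb Ef(W_{S,T})=F(1-1/k)\ge F(0)-8/k. \tag{9}$$

*Step 4: the initial value.* Concavity on the segment from $0$ to $u$ gives
$$\Phi_{\sigma_j}\big((1-1/k)u\big)\ge(1-1/k)\Phi_{\sigma_j}(u)\ge f(R(\sigma_j,h))-1/k.$$
Fix $1\le j\le t$. For $1\le i\le t$, obtain $Q_i$ from $R_h$ by adding to the cluster of each $s\in S$ the points $\tau(s,r)$ with $(i-1)j<r\le ij$. Each $Q_i$ is distributed as $R(\sigma_j,h)$, and $(Q_1\vee\dots\vee Q_{i-1})\wedge Q_i=R_h$ for $i\ge2$. By Lemma 1,
$$\mathbb E_\tau f(R(\sigma_j,h))\ge f(R_h)-1/t.$$
Thus $F(0)\ge f(R_h)-2/k$, and (9) completes the proof. □

The distribution of $W_{S,T}$ does not involve $h$. Choosing $S$ and $T$ at random therefore removes all information about the initial partition.

**Proposition 3:** For large $n$, every normalized $f$ satisfies $\max\bar f\ge\max f-O(\ell_n)$.

*Proof.* Let $k$ and $P$ be as in Proposition 2. Choose $(S,T)$ uniformly among the disjoint pairs with $|S|=\lfloor n/k^5\rfloor$ and $|T|=k^4|S|$. The set $A=S\cup T$ has at most $2n/k$ points. Call the pair *good* if every cluster $B$ of $P$ meets $S$ and satisfies $|A\cap B|\le3|B|/k$.

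A given cluster $B$ misses $S$ with probability at most $(1-|B|/n)^{|S|}\le e^{-k^2/2}$. Hoeffding's inequality for sampling without replacement [11] gives
$$\Pr\big(|A\cap B|\ge(|A|/n+1/k)|B|\big)\le e^{-2|B|/k^2}\le e^{-2k^5}.$$
There are at most $n$ clusters, so the pair is good with probability at least $1-1/n$.

Given a good pair, choose each $h(y)$ independently and uniformly among the points of $S$ in the $P$-cluster of $y$. Then $R_h\preceq P$, and each $B\in P$ contains exactly $|A\cap B|$ clusters of $R_h$. Conditionally on the event that the pair is good, the distribution of $R_h$ is invariant under the permutations that map each cluster of $P$ to itself. Lemma 2 with $\eta=3/k$ shows that the conditional mean of $f(R_h)$ is at least $f(P)-15/k$. By Lemma 4,
$$\mathbb Ef(W_{S,T})\ge f(P)-25/k-1/n,$$
where the expectation is now unconditional.

By Lemma 4(i), the unconditional distribution of $W_{S,T}$ is invariant under all permutations of $X$. So the left side equals $\mathbb E\bar f(W_{S,T})$, which is at most $\max\bar f$. □

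**Proposition 4:** Let $n$ be large and $k=\lceil\log n\rceil$. Suppose that $N$ consists of clusters of size $k$ together with between $n/k$ and $3n/k$ singletons. Then every normalized $f$ satisfies $\bar f(N)\ge\max f-O(\ell_n)$.

*Proof.* Apply Proposition 2 to $\bar f$ and use Proposition 3. This gives a partition $P$, with clusters of size at least $k^7$, such that $\bar f(P)\ge\max f-O(\ell_n)$.

The number $r$ of clusters of size $k$ in $N$ lies between $(1-3/k)n/k$ and $(1-1/k)n/k$. Also, $\sum_{B\in P}\lfloor|B|/k\rfloor\ge n/k-n/k^7\ge r$. We can therefore choose integers $r_B$ with sum $r$ and
$$\lfloor(1-3/k)|B|/k\rfloor\le r_B\le\lfloor|B|/k\rfloor.$$
Split each $B$ into $r_B$ clusters of size $k$ and singletons. The result has the type of $N$, and $B$ is split into at most $4|B|/k+k\le5|B|/k$ pieces. Lemma 2 bounds the loss by $25/k$. □

## V. The Flatness of Submodular Functions

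We can now pass from the special types of Proposition 4 to an arbitrary type.

**Theorem 1:** There is an absolute constant $C$ such that, for every $n\ge3$, every $Q\in\mathbb P_X$ and every submodular $f:\mathbb P_X\to\mathbb R$,
$$\max f-\bar f(Q)\le C\,\delta(Q)\,(\max f-\min f).$$
Conversely, for every $Q$ there is a submodular $f$ with $\max f-\min f=1$ and $\max f-\bar f(Q)\ge\delta(Q)/2$.

*Proof.* For the converse, take $f=1-\mu$ or $f=1-\nu$.

For the upper bound, we may assume that $f$ is normalized. Write $\delta=\delta(Q)$. Since $\delta\ge\ell_n>0$, we may also assume, by enlarging $C$, that $n$ is large and $\delta\le1/100$. Put
$$k=\lceil\log n\rceil,\qquad K=\lceil n^{8\delta}\rceil.$$
Then $k^2\le K\le n^{1/10}$, and both $1/k$ and $\log K/\log n$ are $O(\delta)$.

Call a cluster of $Q$ *big* if it has more than $K$ points, and *small* otherwise. Since $\mu(Q)\le\delta$, the big clusters cover at most $n/8$ points. Set aside some small clusters whose union $Z$ satisfies $2n/k\le|Z|\le3n/k$.

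The remaining small clusters cover at least $n/2$ points. Let $\rho$ be their number divided by the number of points they cover. Then $\rho\le1$ and $\rho\le2|Q|/n=O(\delta)$. Give each such cluster $B$ the weight $1-\rho|B|$. The weights lie in $[-K,K]$ and sum to zero. We can order these clusters so that all partial sums lie in $[-K,K]$: take a nonpositive weight when the current sum is nonnegative, and a positive weight otherwise.

Cut this order into consecutive *bundles*, each covering between $K^2$ and $3K^2$ points. A bundle covering $b$ points contains at most $\rho b+2K$ clusters. In addition, regard each big cluster as a bundle by itself.

Every bundle covers at least $k^2$ points. Pad each bundle with fewer than $k$ points of $Z$, so that its size becomes a multiple of $k$. This uses at most $n/k$ points in total. Define three partitions:

- $V$ consists of the padded bundles and of the unused points of $Z$ as singletons.
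- $N$ is obtained from $V$ by dividing each padded bundle into *units* of size $k$.
- $Q'$ is obtained from $Q$ by breaking $Z$ into singletons.

Proposition 4 applies to $N$, so $\bar f(N)\ge\max f-O(\delta)$. We go from $N$ to $Q$ in four steps. In each merging step, the clusters being merged have equal sizes. By the observation at the end of Section II, Lemma 3 then bounds the value of $\bar f$ at the specific partition produced.

First, merge the units of each padded big cluster. The total number $r$ of units is at least $n/(2k)\ge2\sqrt n$. A big cluster $B$ accounts for $\lceil|B|/k\rceil\le2|B|/k$ units, so at most $n/(4k)\le r/2$ units are involved. On the set of all units, the corresponding partition has $\mu$-value at most
$$\sum_{B\text{ big}}\frac{(2|B|/k)\log|B|}{(n/(2k))\cdot\frac12\log n}\le8\mu(Q).$$
By Lemma 3(iii), the loss is $O(\mu(Q)+n^{-1/8})=O(\delta)$.

Second, merge the remaining units to form $V$. There are at least $\sqrt n$ of them, and each padded bundle uses at most $3K^2$. By Lemma 3(ii), the loss is $O(\delta)$.

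Third, split $V$ into $Q'$. A padded big cluster $B$ contains at most $k\le|B|/k$ clusters of $Q'$. Any other padded bundle $B$ contains at most $\rho|B|+2K+k\le(\rho+3/K)|B|$ of them. By Lemma 2, the loss is $O(\delta)$.

Fourth, merge the singletons of $Z$ to recover $Q$. There are at least $\sqrt n$ of them, and the new clusters have at most $K$ points. By Lemma 3(ii), the loss is again $O(\delta)$. Hence $\bar f(Q)\ge\max f-O(\delta)$. □

Thus two functions, the entropy and the rank $n-|Q|$, are the worst submodular functions up to a constant factor. If a type nearly maximizes these two, then it nearly maximizes every submodular function on average.

To treat a uniformly random partition, we use the classical estimate $\mathcal B_{n+1}/\mathcal B_n\sim n/\log n$ for the Bell numbers $\mathcal B_n=|\mathbb P_X|$ [12], [13].

**Lemma 5:** Let $U$ be uniform on $\mathbb P_X$. Then $\mathbb E|U|=O(n/\log n)$. Moreover, there is an integer $K$ with $\log n\le K=O(\log n)$ such that, with probability at least $1-1/n$, all clusters of $U$ have at most $K$ points.

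*Proof.* Counting the ways to insert a new point gives $\mathbb E|U|=\mathcal B_{n+1}/\mathcal B_n-1$. The Bell estimate also gives an absolute constant $a\ge1$ such that $i\mathcal B_{i-1}/\mathcal B_i\le a\log n$ for $1\le i\le n$. Put $K=\lceil e^2a\log n\rceil$. For $K<j\le n$, the expected number of clusters of size $j$ is
$$\binom nj\frac{\mathcal B_{n-j}}{\mathcal B_n}\le\frac{(a\log n)^j}{j!}\le e^{-j}.$$
These terms sum to at most $e^{-K}\le1/n$. □

**Corollary 1:** For $U$ uniform on $\mathbb P_X$ and every submodular $f$,
$$\max f-\mathbb Ef(U)\le O(\ell_n)\,(\max f-\min f).$$
In particular, $\mathbb Ef(U)\ge(1-O(\ell_n))\max f$ if $f\ge0$. No distribution chosen independently of $f$ achieves a relative error below $\ell_n/2$ for all nonnegative submodular $f$.

*Proof.* We have $\mathbb Ef(U)=\mathbb E\bar f(U)$, and Lemma 5 gives $\mathbb E\delta(U)=O(\ell_n)$. Apply Theorem 1. Under any distribution, the expected errors for $1-\mu$ and $1-\nu$ add up to at least $\ell_n$, by Proposition 1. □

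## VI. The Self-Distance of Submodular Measures

We return to the family of [1, Theorem 3]. Let $\omega,\omega':\mathbb P_X\to\mathbb R$ be decreasing, not necessarily strictly, with $\omega$ submodular and $\omega'$ supermodular. Assume $\omega\ge\omega'$. For decreasing functions, this is equivalent to the hypothesis in [1] that $\omega(P)\ge\omega'(P')$ whenever $P\preceq P'$. The largest value of $D_{\omega\omega'}$ is
$$\Delta=\omega(m_X)-\omega'(g_X).$$

**Theorem 2:** Let $n\ge3$ and $D=D_{\omega\omega'}$.

(i) For every $Q$ and a uniformly random permutation $\pi$,
$$\mathbb E D(\pi Q,\pi Q)\ge(1-2C\delta(Q))\,\Delta.$$

(ii) For $U$ uniform on $\mathbb P_X$,
$$\mathbb E D(U,U)\ge\left(1-\frac{\log\log n+O(1)}{\log n}\right)\Delta.$$

(iii) The measure
$$D_*(P,Q)=\frac{H(P\wedge Q)}{\log n}-\frac{|P\vee Q|-1}{n-1}$$
belongs to the family and has $\Delta=1$. For every $P$, it satisfies
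$$D_*(P,P)=1-\delta(P)\le1-\frac{\log\log n}{\log n}.$$

*Proof.* If $\Delta=0$, then $D=0$ and (i) and (ii) are trivial. Otherwise put
$$f_1=\frac{\omega-\omega(g_X)}\Delta,\qquad f_2=\frac{\omega'(m_X)-\omega'}\Delta.$$
Both functions are normalized, because $\omega(g_X)\ge\omega'(g_X)$ and $\omega'(m_X)\le\omega(m_X)$. Their maxima are attained at $m_X$ and $g_X$, respectively. Furthermore,
$$1-\frac{D(P,P)}\Delta=\big(f_1(m_X)-f_1(P)\big)+\big(f_2(g_X)-f_2(P)\big). \tag{10}$$
Applying Theorem 1 to each term proves (i).

For (ii), take $K$ from Lemma 5, so that $\lambda=\log K/\log n=\ell_n+O(1/\log n)$. By Lemma 3(ii), the mean of the first term of (10) at $U$ is at most
$$\lambda+25\lambda^2+1/n=\ell_n+O(1/\log n).$$
For the second term, condition on the type of $U$ and apply Lemma 2 with $P=g_X$ and $\eta=|U|/n$. The mean is at most $5\,\mathbb E|U|/n=O(1/\log n)$.

For (iii), take $\omega=1-\mu$ and $\omega'=\nu$, and use Proposition 1. □

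**Corollary 2:** Let $D=D_{\omega\omega'}$ and $0<\theta<1$. For all but a fraction $O(\ell_n/\theta)$ of the partitions $P$,
$$(1-\theta)\Delta\le D(P,Q)\le\Delta\quad\text{for every }Q\in\mathbb P_X.$$

*Proof.* Monotonicity gives $D(P,Q)\ge D(P,P)$. Apply Markov's inequality to $\Delta-D(U,U)$. □

At such a partition $P$, the average distance to an ensemble is within $\theta\Delta$ of $\Delta$, whatever the ensemble. This holds even when the ensemble consists of copies of $P$.

Outside the family $D_{\omega\omega'}$, the self-distance can be small. Call a measure $D$ *admissible* if it is nonnegative, symmetric, submodular in each argument, satisfies the triangle inequality, and obeys the non-strict form of axiom P1 of [1]:
$$\max\{D(P,P'),D(P',P'')\}\le D(P,P'')\quad\text{whenever }P\preceq P'\preceq P''. \tag{11}$$
Every $D_{\omega\omega'}$ is admissible [1, Theorem 3]. So is the *comparability metric*
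$$D_0(P,Q)=\mathbf 1[P\not\preceq Q]+\mathbf 1[Q\not\preceq P].$$
Indeed, in either argument, each summand is the indicator of the complement of a principal ideal or filter, and such indicators are submodular. The triangle inequality holds because the nonzero values are 1 and 2, and (11) is immediate.

The metric $D_0$ records only whether two partitions are equal, comparable or incomparable. The next theorem shows that an admissible measure with small self-distances records little else. Its first step is a quantitative form of the argument in [1, Theorem 2].

**Theorem 3:** Let $n\ge5$ and let $D$ be admissible. Put $\varepsilon=\max_PD(P,P)$ and $c=\min_{P\prec Q}D(P,Q)$. Then, for all $P,Q$,
$$-\varepsilon\le D(P,Q)-c\,D_0(P,Q)\le18\varepsilon.$$

*Proof.* For any $P,Q$, submodularity and the triangle inequality give
$$D(P,P\wedge Q)+D(P,P\vee Q)-\varepsilon\le D(P,Q)\le D(P,P\wedge Q)+D(P\wedge Q,Q). \tag{12}$$
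Hence $D(P,P\vee Q)\le D(P\wedge Q,Q)+\varepsilon$. Exchanging $P$ with $Q$ and meets with joins gives the reverse bound. Thus
$$|D(P,P\vee Q)-D(P\wedge Q,Q)|\le\varepsilon. \tag{13}$$

By (11), the minimum $c$ is attained at a pair $P$, $P\vee[x_1x_2]$, where $P$ separates $x_1$ from $x_2$. By (13), $D(m_X,[x_1x_2])\le c+\varepsilon$.

List the other points as $x_3,\dots,x_n$. Let $G$ have two clusters, consisting of the points of odd index and the points of even index. Applying (13) to $G$ and $[x_1x_2]$ gives $D(G,g_X)\le c+2\varepsilon$.

Consider three partitions, specified by their non-singleton clusters:

- $M_1$ has the pairs $\{x_{2i-1},x_{2i}\}$.
- $M_2$ has the pairs $\{x_{2i},x_{2i+1}\}$.
- $M_3$ has the two pairs $\{x_1,x_2\}$ and $\{x_4,x_5\}$.

Each $M_i$ has meet $m_X$ and join $g_X$ with $G$. So (13) gives $D(m_X,M_i)\le c+3\varepsilon$.

The function $\psi=D(m_X,\cdot)-c$ is submodular, and it is nonnegative away from $m_X$. Neither $M_1\wedge M_3$ nor $(M_1\vee M_3)\wedge M_2$ equals $m_X$, while $M_1\vee M_2=g_X$. Therefore
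$$\psi(g_X)\le\psi(M_1\vee M_3)+\psi(M_2)\le\psi(M_1)+\psi(M_3)+\psi(M_2)\le9\varepsilon.$$

By (11), it follows that $c\le D(P,Q)\le c+9\varepsilon$ whenever $P\prec Q$. For incomparable $P$ and $Q$, (12) then gives $2c-\varepsilon\le D(P,Q)\le2c+18\varepsilon$. The case $P=Q$ is immediate. □

**Corollary 3:** For $n\ge5$, the metrics on $\mathbb P_X$ that are submodular in each argument and satisfy (11) are exactly the positive multiples of $D_0$.

The linear dependence on $\varepsilon$ in Theorem 3 cannot be improved. For $\eta>0$, the admissible measure $D_0+\eta D_*$ has all self-distances at most $\eta$. Its values on the two comparable pairs $(m_X,[xy])$ and $(m_X,g_X)$ differ by $\eta(n-2)/(n-1)$.

## VII. Conclusions

We have determined how close the submodular measures of [1] can come to being metrics. Among the nonzero members of that family, the least possible ratio of the largest self-distance to the largest distance is
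$$1-\frac{\log\log n+O(1)}{\log n}.$$
The same holds for the average self-distance. Other admissible measures can have small self-distances, but only by staying uniformly close to a multiple of the comparability metric.

The behavior of the family reflects a property of the lattice itself. As $n$ grows, every submodular function on $\mathbb P_X$ is close to its maximum, relative to its range, on almost all partitions. For each type, the worst-case shortfall is of order $\delta(Q)$. These estimates concern the values of a function, and they do not imply that a submodular consensus function is hard to minimize.

The leading constant in Corollary 1 remains open. For monotone functions, the proof of Theorem 2 gives an error of at most $(1+o(1))\ell_n$. We do not know whether a non-monotone function can force a larger constant.

## References

[1] J. Correa-Morris, "Comparing partitions: Shortest path length metrics and submodularity."

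[2] J.-P. Barthélemy and B. Leclerc, "The median procedure for partitions," in *Partitioning Data Sets*. American Mathematical Society, 1995, pp. 3–34.

[3] B. Monjardet, "Metrics on partially ordered sets: A survey," *Discrete Mathematics*, vol. 35, pp. 173–184, 1981.

[4] M. Meilă, "Comparing clusterings: An axiomatic view," in *Proc. ICML*, 2005, pp. 577–584.

[5] G. Rossi, "Partition distances," arXiv:1106.4579, 2011.

[6] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, vol. 40, no. 4, pp. 1133–1153, 2011.

[7] C. Gottschalk and B. Peis, "Submodular function maximization over distributive and integer lattices," arXiv:1505.05423, 2015.

[8] C. Chekuri, R. Ueltzen, and J. Vondrák, "Universal set families for maximization of nonnegative submodular and XOS functions," arXiv:2609.19528, 2026.

[9] M. Adamczyk, R. Ueltzen, and J. Vondrák, "Optimal universal sets for submodular functions," arXiv:2611.23637, 2026.

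[10] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] L. Moser and M. Wyman, "An asymptotic formula for the Bell numbers," *Trans. Roy. Soc. Canada, Sect. III*, vol. 49, pp. 49–54, 1955.

[13] L. H. Harper, "Stirling behavior is asymptotically normal," *Ann. Math. Statist.*, vol. 38, pp. 410–414, 1967.
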